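# Entropy-Preserving MAP with Smoothed Generative Priors: Distribution-Free Guarantees and a Sharp Square-Root Law for Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-preserving tuning chooses the weight of a generative prior so that the residual of the MAP reconstruction has the entropy of the noise. We bound the error of this rule for every data distribution with a finite second moment, provided the prior is convolved with a small Gaussian. The benchmark is the Bayes risk of a slightly harder problem.

In Gaussian denoising, let that risk, at a noise level larger by a factor $\rho>1$, be at most $\varepsilon$ times the original noise energy. With an exact model and exact optimization, the normalized error is then at most $(2+o(1))\rho\sqrt\varepsilon/(\rho-1)$, as the dimension grows and then $\varepsilon\to0$. For the constrained form of the rule, the exponent and the constant are both optimal over all smoothing levels up to the noise level.

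We also prove upper bounds for Gaussian compressed sensing, and for Lipschitz forward operators with noise that may be heavy-tailed. Model error and optimization error enter additively, in nats. The results are statistical and do not bound computation.

## 1 Introduction

An inverse problem asks for a signal $x\in\mathbb R^n$ given

$$y=f(x)+e\in\mathbb R^m,$$

where $f$ is known and $e$ has i.i.d. entries with density $p_e$. A generative model with density $p_G$, such as a normalizing flow, leads to the tempered MAP estimate

$$\hat x(\lambda)\in\arg\min_z\;-\log p_e(y-f(z))-\lambda\log p_G(z).\tag{1}$$

The COEP method of Liu et al. (2022) follows this path from $\lambda=0$ until the empirical entropy of the residual reaches the entropy of the noise. For denoising, and under three assumptions on the landscape, they prove that their cascade approximates the global minimizer of (1). Whether that minimizer is close to $x$ is left to experiments. Two questions remain.

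**Question 1.** If the data distribution permits accurate reconstruction at all, is the entropy-preserving estimate accurate, without convexity or low-dimensional structure?

**Question 2.** How much does it lose against the Bayes estimator?

For an unmodified density the first answer is no: one thin ridge can mislead every $\lambda$. We show that Gaussian smoothing of the prior repairs this failure for every distribution with a finite second moment. Our contributions are as follows.

- For Gaussian denoising, we prove a finite-sample square-root law with explicit dependence on model and optimization error (Theorem 1).
- We prove a matching lower bound for the constrained rule, including the leading constant (Theorem 2).
- For Gaussian compressed sensing at a fixed sampling ratio, we show that the smoothed estimate is stable whenever the Bayes estimator is stable with a fixed fraction fewer measurements (Theorem 3).
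- We extend the square-root bound, in measurement space, to nonlinear Lipschitz operators and to noise such as Laplace and Cauchy (Theorem 4).

Section 2 reviews earlier work, Section 3 defines the estimator, and Section 4 states the results. Section 5 concludes. All proofs are in the appendix.

## 2 Related Works

### 2.1 Inverse Problems with Generative Priors

Recovery guarantees for optimization-based methods usually assume a low-dimensional generator (Bora et al., 2017) or a linear one (Asim et al., 2020). Comparisons of MAP with the posterior mean concern log-concave models (Burger and Lucka, 2014; Pereyra, 2019; Darbon and Langlois, 2020; Zhang et al., 2026).

Jalal et al. (2021) treat arbitrary distributions and prove instance optimality in compressed sensing, but for posterior sampling. We know of no earlier distribution-free comparison of entropy-tuned MAP with the Bayes risk.

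Smoothing itself is an established idea. Bigdeli et al. (2017) use smoothed priors for restoration, and recent flows are trained on noisy images (Chen et al., 2026). Vert et al. (2026) report that implicit smoothing affects the quality of MAP-targeting methods.

### 2.2 Tuning by the Residual

For Gaussian noise, entropy preservation is the discrepancy principle of Morozov (1966). Donoho (2002) and Weissman and Ordentlich (2005) showed that optimally compressing data down to the noise level behaves like posterior sampling. Their results are asymptotic and concern stationary sources.

Barron and Cover (1991) and Zhang (2006) bound the risk of penalized estimators by a total description length. We use their exponential-moment argument, together with random subsets as in Negrea et al. (2019). Our bounds subtract the information already supplied by a slightly harder experiment. They therefore remain informative when the description length is of order $n$.

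## 3 Methodology

### 3.1 Preliminaries

The signal has an arbitrary law $\mu$ with finite second moment and is independent of the noise. The learned model is any probability measure $q$. We write $\mathcal K=\mathrm{KL}(\mu\|q)$, with natural logarithms throughout. Put

$$\ell=-\log p_e,\qquad h=\mathbb E\,\ell(e_1),\qquad D(z)=\sum_{i=1}^m\ell\big(y_i-f_i(z)\big).$$

For $N(0,\sigma^2)$ noise, $D(z)\le mh+\tau$ means $\|y-f(z)\|^2\le\sigma^2(m+2\tau)$.

### 3.2 The Smoothed Prior

For $s>0$ we take $p_G$ to be the density of $q*N(0,s^2I)$. Up to an additive constant, $-\log p_G$ equals

$$V(z)=V_s(z)=-\log\int e^{-\|z-w\|^2/(2s^2)}\,q(dw).$$

This function need not be convex.

### 3.3 Entropy-Preserving Estimates

**Definition 1.** Call $z$ *feasible* if $D(z)\le mh+\tau$. An estimator $\hat x$ is *$(\tau,\Delta)$-entropy-preserving* if, whenever feasible points exist, it is feasible and

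$$V(\hat x)\le\inf\{V(z):z\text{ feasible}\}+\Delta .$$

It is *exact* if $\tau=\Delta=0$.

**Remark 1.**

(i) A global minimizer of (1) with $\lambda>0$ and $D=mh$, which is the target of COEP, is exact.

(ii) A non-convex path may jump across $mh$. At the jump there are global minimizers on both sides. Choose between them at random so that the mean of $D$ is $mh$. Averaging their optimality inequalities shows that both conditions of Definition 1 hold on average given $y$. Theorem 1 also covers this estimator.

(iii) The parameter $\Delta$ absorbs optimization error. It also absorbs a uniform error of $\Delta/2$ in evaluating $V$.

## 4 Theoretical Analysis

### 4.1 Denoising

Let $y=x+e$ with $e\sim N(0,\sigma^2I_n)$. Write $M(r)$ for the minimum mean squared error of estimating $x\sim\mu$ in $N(0,r^2I_n)$ noise.

**Theorem 1.** Let $\rho>1$ and $1/n\le\varepsilon\le1$, and suppose that $M(\rho\sigma)\le\varepsilon n\sigma^2$. Set $s^2=\rho\sqrt\varepsilon\,\sigma^2$. Every $(0,\Delta)$-entropy-preserving estimator satisfies

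$$\frac{\mathbb E\|\hat x-x\|^2}{n\sigma^2}\le\frac{2\rho}{\rho-1}\sqrt\varepsilon+\frac{2\rho^2}{\rho-1}\cdot\frac{\mathcal K+\Delta}{n}+C_\rho\big(\varepsilon^{3/4}+n^{-1/2}\big),$$

where $C_\rho$ depends only on $\rho$.

The ratio $\mathcal K/n$ is the model's excess negative log-likelihood per pixel, which is what maximum-likelihood training tries to reduce. Exact global optimization is unnecessary: an error of $o(n)$ nats has a vanishing effect.

The leading term is sharp, even if $s\le\sigma$ is chosen with knowledge of the true image.

**Theorem 2.** Fix $\rho>1$ and $\eta\in(0,1)$. For every sufficiently small $\varepsilon$ and all sufficiently large $n$, there is a law $\mu$ with $M(\rho\sigma)\le\varepsilon n\sigma^2$ for which the following holds with $q=\mu$. With probability at least $1-\eta$, simultaneously for all $s\in(0,\sigma]$, every exact estimate satisfies

$$\frac{\|\hat x-x\|^2}{n\sigma^2}\ge(1-\eta)\frac{2\rho}{\rho-1}\sqrt\varepsilon .$$

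Two further results locate the source of this loss. First, smoothing cannot be omitted. This is a version of the familiar sensitivity of modes to spikes.

**Proposition 1.** For $0<\varepsilon\le1/100$ and large $n$, there is a mixture $\mu$ of two Gaussians with $\mathbb E\|x\|^2\le(\varepsilon n+2)\sigma^2$ and the following property. Let $p_G$ be the unsmoothed density of $\mu$. With probability at least $1/2$, all minimizers of (1) for all $\lambda>0$, and all maximizers of $p_G$ on $\{D\le nh\}$, have squared error at least $n\sigma^2/20$.

Second, the square root comes from taking a mode. For an estimator that extracts no excess information from $y$, the entropy constraint costs at most a factor of two.

**Proposition 2.** Let $y=f(x)+e$, with $e\sim N(0,\sigma^2I_m)$ and $\mathbb E\|f(x)\|^2<\infty$. Let $M_f(r)$ be the Bayes risk for $f(x)$ at noise level $r$. Suppose that a possibly randomized estimator satisfies $\mathbb E\|y-f(\hat x)\|^2\le m\sigma^2$ and $I(\hat x;y)\le I(x;y)+\Delta$. Then for every $\rho>1$,

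$$\mathbb E\|f(\hat x)-f(x)\|^2\le(\rho+1)M_f(\rho\sigma)+\frac{2\rho^2\sigma^2}{\rho-1}\Delta .$$

This is a finite-sample, distribution-free form of the upper bound behind Donoho's factor of two.

We sketch the proof of Theorem 1. In the analysis only, we amplify the realized noise to form $\tilde y=x+\rho e$. The feasible set is a ball centered at $y$, and its farthest point from $\tilde y$ is approximately $x$. A feasible point far from $x$ is therefore markedly closer to $\tilde y$.

If that point also had high smoothed density, it would explain $\tilde y$ exponentially better than the neighborhood of $x$ does. This is impossible when the posterior given $\tilde y$ concentrates near $x$.

### 4.2 Noisy Compressed Sensing

Let $\delta\in(0,1]$ with $\delta m$ an integer. Write $M_\delta$ for the Bayes risk for $x$ when a uniformly random set of $\delta m$ measurements is discarded.

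**Theorem 3.** Let $y=Ax+e$ with $e\sim N(0,\sigma^2I_m)$ and $m\le n$. Let $A$ have i.i.d. $N(0,1/m)$ entries, independent of $(x,e)$. Fix $\eta\in(0,1)$ and a positive $M\ge M_\delta$, and put

$$\nu=\sigma\sqrt m,\qquad\omega=\sqrt{\frac nm}\,\frac{\sqrt M}{\nu},\qquad s^2=\frac Mm\Big(1+\frac1\omega\Big),\qquad\tau=\sqrt{\frac m{2\eta}}.$$

With probability at least $1-2\eta-e^{-n/2}$, every $(\tau,\Delta)$-entropy-preserving estimate satisfies

$$\log\Big(1+\frac{\|\hat x-x\|^2}{4\nu^2}\Big)\le\frac2\delta\Big[\log(1+C_\eta\omega)+\frac{C_\eta(\mathcal K+\sqrt m)+\Delta}{m}\Big],$$

where $C_\eta$ depends only on $\eta$.

Fix $m/n$, $\delta$ and $\eta$. If $M=O(\nu^2)$ and $\mathcal K+\Delta=O(m)$, the error is $O(\nu)$. If $M=o(\nu^2)$ and $\mathcal K+\Delta=o(m)$ as $m\to\infty$, the error is $o(\nu)$. The slack $\tau$ is a fixed number of standard deviations of the empirical noise entropy.

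### 4.3 General Operators and Noise

**Assumption 1.** The map $f$ is $L$-Lipschitz. The noise density is positive and bounded, the function $\phi=\sqrt{1+\ell-\inf\ell}$ is $(1/\sigma)$-Lipschitz, and $v=\operatorname{Var}\ell(e_1)$ is finite.

Gaussian, Laplace, logistic and Student noise, including Cauchy, all satisfy this for a suitable scale $\sigma$. Put $\kappa=\mathbb E\phi(e_1)^2\ge1$. We measure error by the summed squared Hellinger distance

$$\mathsf H(x,z)^2=\sum_{i=1}^m\int\Big(\sqrt{p_e(t-f_i(x))}-\sqrt{p_e(t-f_i(z))}\Big)^2dt\le2m.$$

**Theorem 4.** Under Assumption 1, suppose that $L^2M_\delta\le\varepsilon m\sigma^2$ with $\varepsilon>0$. Set $s^2=\sigma^2\sqrt{\varepsilon/\kappa}/(6L^2)$ and let $0<\tau\le m$. Every $(\tau,\Delta)$-entropy-preserving estimator satisfies

$$\frac{\mathbb E\,\mathsf H(x,\hat x)^2}{m}\le\frac{30\sqrt{\kappa\varepsilon}}{\delta}+\frac{4(\mathcal K+\Delta+\tau+2\sqrt{vm}+2)}{\delta m}+\frac{2vm}{\tau^2}.$$

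Matching the entropy thus works even when the noise has no variance to match.

## 5 Conclusion

After Gaussian smoothing, entropy-preserving MAP has an error bound in terms of the Bayes risk, with no assumption on the shape of the prior. For constrained denoising we determined its worst-case error to leading order.

We do not prove that Theorems 3 and 4 are sharp, or that the randomized rule of Remark 1(ii) has the same worst-case constant. The choice of $s$ uses an upper bound on the Bayes risk. Evaluating and approximately minimizing $V$ efficiently remain separate problems.

## A Omitted Proofs

In A.2–A.5 we rescale so that $\sigma=1$.

### A.1 Three Elementary Facts

Expanding squares gives, for all vectors $e$ and $u$,

$$(\rho-1)\|u\|^2=\rho\|e-u\|^2+\rho(\rho-1)\|e\|^2-\|\rho e-u\|^2.\tag{2}$$

For $r>s$, Cauchy–Schwarz gives

$$\frac{\|z'-w\|^2}{r^2}\le\frac{\|z'-z\|^2}{r^2-s^2}+\frac{\|z-w\|^2}{s^2}.$$

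Integrating yields the Harnack inequality for the heat equation (see Li and Yau, 1986):

$$V_r(z')\le V_s(z)+\frac{\|z'-z\|^2}{2(r^2-s^2)}.\tag{3}$$

Finally, for probability measures $\pi,q$ and $g\ge0$, Jensen's inequality gives

$$-\log\int e^{-g}dq\le\mathrm{KL}(\pi\|q)+\int g\,d\pi.\tag{4}$$

### A.2 Proof of Theorem 1

Let $\tilde y=x+\rho e$. Let $\pi$ be the posterior law of $x$ given $\tilde y$, with mean $\bar x$. Let

$$\pi^q(dw)=\exp\Big(V_\rho(\tilde y)-\frac{\|\tilde y-w\|^2}{2\rho^2}\Big)q(dw)$$

be the posterior under the model. Define

$$U=\int\|w-\bar x\|^2d\pi,\qquad Q=\int\|\tilde y-w\|^2d\pi,\qquad J=\mathrm{KL}(\pi\|\pi^q).$$

Then $\mathbb EU=\mathbb E\|\bar x-x\|^2\le\varepsilon n$. The chain rule gives $\mathbb EJ\le\mathcal K$.

Put $\xi=\|e\|^2-n$ and $\xi'=\mathbb E[\xi\mid\tilde y]$, so that $Q=\rho^2(n+\xi')$. The variable $\zeta=|\xi|+|\xi'|$ has $\mathbb E\zeta^2\le8n$.

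*Step 1: a pathwise bound.* Let $x^\circ$ be the feasible point nearest to $\bar x$, and let

$$b=\|x^\circ-\bar x\|=(\|y-\bar x\|-\sqrt n)_+ .$$

Since $\mathrm{KL}(\pi\|q)=J+V_\rho(\tilde y)-Q/(2\rho^2)$, inequality (4) gives

$$V(\hat x)\le V(x^\circ)+\Delta\le J+\Delta+V_\rho(\tilde y)-\frac Q{2\rho^2}+\frac{U+b^2}{2s^2}.$$

Combine this with (3) for $z'=\tilde y$, $z=\hat x$ and $r=\rho>s$. The term $V_\rho(\tilde y)$ cancels, leaving

$$\|\tilde y-\hat x\|^2\ge(\rho^2-s^2)(n+\xi')-\rho^2\Big[\frac{U+b^2}{s^2}+2J+2\Delta\Big].$$

Now apply (2) with $u=\hat x-x$, using $\|e-u\|^2\le n$:

$$(\rho-1)\|\hat x-x\|^2\le s^2n+\rho^2\Big[\zeta+\frac{U+b^2}{s^2}+2J+2\Delta\Big].\tag{5}$$

*Step 2: the projection distance.* Apply (2) with $u=\bar x-x$, and use $\|\tilde y-\bar x\|^2\le Q$. This gives

$$\|y-\bar x\|^2-n\le\rho\zeta+\|\bar x-x\|^2.$$

Since $b\le(\|y-\bar x\|^2-n)_+/(2\sqrt n)$,

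$$b^2\le\frac{\rho^2\zeta^2+\|\bar x-x\|^4}{2n}.$$

Let $\mathcal E=\{\|\bar x-x\|^2\le\varepsilon^{1/4}n\}$. Then

$$\mathbb E[b^2\mathbf 1_{\mathcal E}]\le4\rho^2+\tfrac12\varepsilon^{5/4}n,\qquad\mathbb P(\mathcal E^c)\le\varepsilon^{3/4}.$$

*Step 3: expectation.* On $\mathcal E$ use (5), whose terms are all nonnegative. On $\mathcal E^c$ use $\|\hat x-x\|^2\le2n+2\|e\|^2=4n+2\xi$. We obtain

$$\frac{\mathbb E\|\hat x-x\|^2}n\le\frac1{\rho-1}\Big[s^2+\frac{\rho^2}{s^2}\Big(\varepsilon+\frac{\varepsilon^{5/4}}2+\frac{4\rho^2}n\Big)+\rho^2\sqrt{\frac8n}+\frac{2\rho^2(\mathcal K+\Delta)}n\Big]+4\varepsilon^{3/4}+\sqrt{\frac8n}.$$

Substitute $s^2=\rho\sqrt\varepsilon$ and use $1/(n\sqrt\varepsilon)\le n^{-1/2}$.

The bounds on $\hat x$ are linear in $V(\hat x)$ and $\|y-\hat x\|^2$. They may therefore be averaged over the random choice in Remark 1(ii). ∎

### A.3 Proof of Theorem 2

We use the standard spherical cap estimates (see Shannon, 1959). For fixed $t\in(0,1)$, a uniform direction in $\mathbb R^n$ has cosine at least $t$ with a given direction with probability $(1-t^2)^{n/2}e^{o(n)}$. This probability is at most $e^{-nt^2/2}$. Consequently, the largest cosine among $\lceil e^{rn}\rceil$ independent directions tends in probability to $\sqrt{1-e^{-2r}}$.

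Implicit constants below depend on $\rho$ and $\eta$. Limits are taken as $n\to\infty$ with $\varepsilon$ fixed and small.

*Step 1: construction.* Put

$$d=\Big(1-\frac\eta2\Big)\frac{\rho\sqrt\varepsilon}{\rho-1},\qquad R=\frac12\log\frac{\rho^2+2d}{\rho^2+d}.$$

Then $\varepsilon=O(d^2)$, $R\le d/2$, and $1-e^{-2R}=d/(\rho^2+2d)$.

A *code of rate $r$* consists of $\lceil e^{rn}\rceil$ independent uniform points on the sphere of radius $\sqrt{dn}$. Independently draw a main code of rate $R$ and three decoy codes of rates $0$, $R$ and $d$.

Let $\mu$ give mass $1/n$ to the uniform law on each decoy code. Spread the remaining mass equally over the Gaussians $N(c,\varepsilon I)$, with $c$ in the main code.

There are $O(e^{2dn})$ pairs of codewords. By a union bound, with probability tending to one, all distinct codewords satisfy

$$\|c-c'\|^2\ge2dn(1-3\sqrt d)\ge dn.\tag{6}$$

*Step 2: the Bayes risk.* With probability $1-3/n$, the signal is $x=c+w$ with $c$ in the main code and $w\sim N(0,\varepsilon I)$. Let $\tilde y$ be an observation at noise level $\rho$. Its cosine with $c$ tends to

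$$\sqrt{d/(\rho^2+d+\varepsilon)}>\sqrt{1-e^{-2R}}.$$

So the nearest main codeword $\hat c$ equals $c$ with probability tending to one.

Consider the estimator $\hat c+\frac{\varepsilon}{\varepsilon+\rho^2}(\tilde y-\hat c)$. Its squared error has second moment $O(n^2)$ for every choice of codes, so failures contribute $o(n)$ to its risk. The risk is thus at most

$$\frac{n\varepsilon\rho^2}{\varepsilon+\rho^2}+o(n)\le\varepsilon n .$$

*Step 3: feasible points near decoys.* We have $\|y\|^2/n\to1+d+\varepsilon$. The squared distance from $y$ to a decoy code of rate $r$, divided by $n$, therefore tends to

$$1+2d+\varepsilon-2\sqrt{d(1+d+\varepsilon)(1-e^{-2r})}.$$

For $r=0,R,d$, this equals, up to $O(d^2)$,

$$1+2d,\qquad1+2d(1-1/\rho),\qquad1-2(\sqrt2-1)d .$$

Hence, with probability tending to one, the distances from the feasible ball to the three codes are at most

$$2d\sqrt n,\qquad(1-\eta/4)\sqrt{\varepsilon n},\qquad0.$$

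Also $\|w\|^2\le2\varepsilon n$ with probability tending to one. By averaging, fix codes that satisfy (6) and for which these events, and correct decoding in Step 2, have conditional probability tending to one.

On these events every exact estimate, for every $s$, satisfies

$$e^{-V(\hat x)}\ge\frac{e^{-n\alpha(s)}}{2n},\qquad\alpha(s)=\min\Big\{\frac{2d^2}{s^2},\;R+\frac{(1-\eta/4)^2\varepsilon}{2s^2},\;d\Big\}.\tag{7}$$

*Step 4: the main code loses.* By (6), any $z$ is at distance less than $\sqrt{dn}/2$ from at most one main codeword. Gaussian integration then bounds the contribution of the main code to $e^{-V(z)}$ by $2e^{-n\beta(s)}$, where

$$\beta(s)=\frac12\log\Big(1+\frac\varepsilon{s^2}\Big)+\min\Big\{R,\frac d{8(s^2+\varepsilon)}\Big\}.$$

For small $\varepsilon$, the difference $\beta-\alpha$ is bounded below on $(0,1]$ by a positive number independent of $n$:

- If $s^2\le\varepsilon^{3/4}$, then $\beta\ge\frac12\log(1+\varepsilon^{1/4})$, while $\alpha\le d=O(\sqrt\varepsilon)$.
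- If $\varepsilon^{3/4}\le s^2\le1/8$, the minimum in $\beta$ equals $R$. Hence $\beta-\alpha\ge\frac\varepsilon{2s^2}\big[1-\varepsilon^{1/4}-(1-\eta/4)^2\big]$.
- If $1/8\le s^2\le1$, then $\beta\ge\min\{R,d/16\}$, which has order $d$, while $\alpha\le16d^2$.

For large $n$, the decoys therefore supply at least half of $e^{-V(\hat x)}$, for all $s\le1$.

Let $t$ be the distance from $\hat x$ to the nearest decoy. The decoys have total mass at most one, so (7) gives

$$e^{-t^2/(2s^2)}\ge\frac{e^{-2d^2n/s^2}}{4n}.$$

Thus $t^2\le5d^2n$ for large $n$. By (6),

$$\frac{\|\hat x-x\|}{\sqrt n}\ge\sqrt{2d(1-3\sqrt d)}-\sqrt{2\varepsilon}-\sqrt5\,d=\sqrt{2d}\,\big(1-O(\sqrt d)\big).$$

Squaring proves the theorem. ∎

### A.4 Proof of Proposition 1

Let $z_0=(1,\dots,1,0)$ and $0<\iota\le1$. Take

$$\mu=\Big(1-\frac1n\Big)N(0,\varepsilon I)+\frac1nN\big(z_0,\operatorname{diag}(1,\dots,1,\iota^2)\big).$$

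Then $\mathbb E\|x\|^2\le\varepsilon n+2$.

Let $\hat x$ be any of the stated optimizers. Let $\theta$ be the fraction of $p_G(\hat x)$ supplied by the second component. Use primes for the first $n-1$ coordinates. The first-order condition reads

$$\Big(a+\theta+\frac{1-\theta}\varepsilon\Big)\hat x'=ay'+\theta z_0',$$

where $a=1/\lambda$, or $a\ge0$ is the multiplier of the constraint.

We claim that $(1-\theta)/\varepsilon\le a+\theta$ when $\iota$ is small.

- If $\lambda\le\varepsilon$, this is immediate.
- If $\lambda>\varepsilon$, optimality gives $p_G(\hat x)\ge p_G(z_0)e^{-\|y-z_0\|^2/(2\varepsilon)}$.
- For the constrained problem, $p_G(\hat x)\ge p_G(y',0)$ whenever $|y_n|\le\sqrt n$.

The last two lower bounds diverge as $\iota\to0$, uniformly for bounded $y$. The first component's density stays bounded, so $\theta\to1$. For small $\iota$, the claim therefore holds for all optimizers with probability at least $3/4$.

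It follows that $\hat x'$ is a convex combination of $y'$ and $z_0'$, multiplied by a factor of at least $1/2$. In probability,

$$\|y'\|^2/n\to1+\varepsilon,\qquad\langle y',z_0'\rangle/n\to0,\qquad\|x\|^2/n\to\varepsilon.$$

Hence $\|\hat x-x\|/\sqrt n\ge\frac1{2\sqrt2}-\frac1{10}-o(1)>20^{-1/2}$. ∎

### A.5 Proof of Proposition 2

Let $P_y$ be the law of $\hat x$ given $y$, and let $P$ be its marginal law. Set $\tilde y=f(x)+\rho e$ and

$$Z(\tilde y)=\int e^{-\|\tilde y-f(z)\|^2/(2\rho^2)}P(dz).$$

Since $(2\pi\rho^2)^{-m/2}Z$ is a probability density, Gibbs' inequality gives $\mathbb E\log Z(\tilde y)\le-m/2-I(x;\tilde y)$. Applying (4) to $P_y$ and $P$ and averaging, we get

$$\mathbb E\|\tilde y-f(\hat x)\|^2\ge\rho^2m-2\rho^2\big[I(\hat x;y)-I(x;\tilde y)\big].$$

Identity (2) and the residual constraint now give

$$(\rho-1)\,\mathbb E\|f(\hat x)-f(x)\|^2\le2\rho^2\big[\Delta+I(x;y)-I(x;\tilde y)\big].$$

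The I-MMSE formula (Guo et al., 2005) states that

$$I(x;y)-I(x;\tilde y)=\frac12\int_{\rho^{-2}}^1M_f(t^{-1/2})\,dt.$$

By monotonicity of $M_f$, this is at most $\frac12(1-\rho^{-2})M_f(\rho)$. ∎

### A.6 A Lemma on Discarded Measurements

Suppose that $Y_1,\dots,Y_m$ are independent given $x$, with positive densities $W_i(\cdot\mid x)$. Suppose also that the variables $\log W_i(Y_i\mid x)$ are independent, each with variance at most $v$. Let $W_i'$ be any other positive conditional densities. Define

$$D(z)=-\sum_i\log W_i(Y_i\mid z),\qquad D'(z)=-\sum_i\log W_i'(Y_i\mid z),$$

$$B(z)=-\sum_i\log\int\sqrt{W_i(\cdot\mid x)\,W_i'(\cdot\mid z)},$$

$$F(z)=\delta B(z)-(1-\delta/2)\big(D'(z)-D(x)\big).$$

**Lemma 1.** There is a random variable $\Xi\ge0$ with

$$\mathbb E\,\Xi\le\mathcal K+M_\delta/s^2+\sqrt{vm}+2$$

such that, simultaneously for all $x'$,

$$\inf_z\Big\{F(z)+\frac{\|z-x'\|^2}{2s^2}\Big\}\le\Xi+V(x')-V(x).\tag{8}$$

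*Proof.* Take $\Xi=\big(V(x)+\log\int e^Fdq\big)_+$. Then (8) follows from the definition of $V(x')$. It remains to bound $\mathbb E\,\Xi$, and we may assume $\mathcal K<\infty$.

Let $T$ be an independent uniform set of $\delta m$ indices, and let $S$ be its complement. Subscripts restrict sums to these sets. Put

$$F_S(z)=D_S(x)-D'_S(z)+\tfrac12\big(D_T(x)-D'_T(z)\big)+B_T(z),\qquad Z_S=\int e^{F_S}dq.$$

The average of $F_S$ over $S$ is $F$. By Hölder's inequality, $\log\int e^Fdq\le\mathbb E_S\log Z_S$. Hence

$$\mathbb E\,\Xi\le\mathbb E\big(V(x)+\log Z_S\big)_+.$$

Let $p_S$ be the marginal density of $Y_S$. Let $\pi$ be the posterior given $(S,Y_S)$, so that $d\pi/d\mu=e^{-D_S}/p_S(Y_S)$. By (4),

$$V(x)+\log Z_S\le\int\log\frac{d\mu}{dq}\,d\pi+\int\frac{\|z-x\|^2}{2s^2}\,d\pi+\Big[D_S(x)-\int D_S\,d\pi\Big]+\log\frac{Z_Se^{-D_S(x)}}{p_S(Y_S)}.$$

We bound the expected positive part of each term.

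1. The first contributes at most $\mathcal K+1$, since $\mathbb E_\mu(\log\frac{d\mu}{dq})_-\le1$.
2. The second has mean $M_\delta/s^2$.
3. The third equals $D_S(x)-\mathbb E[D_S(x)\mid S,Y_S]$, whose $L^2$ norm is at most $\sqrt{vm}$.
4. In the fourth, the factors indexed by $T$ have conditional mean one given $(x,S,Y_S)$, by the definition of $B$. The ratio therefore has mean $\mathbb E\big[\int e^{-D'_S}dq\,/\,p_S(Y_S)\big]\le1$, because the numerator is a density in $Y_S$. Since $(\log t)_+\le t$, this term contributes at most one. ∎

### A.7 Proof of Theorem 3

Let $L=3\sqrt{n/m}$ and

$$\gamma=1+2L^2s^2/\sigma^2=1+18\omega(1+\omega)\le(1+9\omega)^2.$$

Apply Lemma 1 to $Y_i=(a_i,y_i)$, where $a_i$ is the $i$th row of $A$. Take densities relative to the law of $a_i$ times Lebesgue measure, so that $v=1/2$. Let $W_i'$ use noise variance $\gamma\sigma^2$.

Gaussian integration gives

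$$B(z)=\frac m2\Big[g(\|z-x\|)-\frac12\log\gamma\Big],\qquad g(r)=\log\Big(\frac{1+\gamma}2+\frac{r^2}{4\nu^2}\Big).$$

Consequently,

$$F(z)=\frac{\delta m}2g(\|z-x\|)-\frac m2\log\gamma-\Big(1-\frac\delta2\Big)\frac{\|y-Az\|^2/\gamma-\|e\|^2}{2\sigma^2}.$$

Write $\omega_1=\min\{1,\omega\}$, and note that $M/s^2\le m\omega_1$. Consider the event

$$\|A\|\le L,\qquad|D(x)-mh|\le\tau,\qquad\Xi\le\frac{\mathcal K+m\omega_1+\sqrt m+2}{\eta}.$$

It has probability at least $1-e^{-n/2}-2\eta$. This follows from the Gaussian bound $\mathbb P(\sqrt m\|A\|>\sqrt n+\sqrt m+t)\le e^{-t^2/2}$, Chebyshev's inequality and Markov's inequality.

On this event $x$ is feasible, so $V(\hat x)\le V(x)+\Delta$. For any $z$, put $t=\|z-\hat x\|$. By Cauchy–Schwarz,

$$\frac{\|y-Az\|^2}\gamma\le\|y-A\hat x\|^2+\frac{L^2t^2}{\gamma-1}.$$

The quantity subtracted last in $F(z)$ is therefore at most $2\tau+t^2/(4s^2)$.

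The function $g$ is $1/(\nu\sqrt{2\gamma})$-Lipschitz, and

$$\frac{mt}{2\nu\sqrt{2\gamma}}-\frac{t^2}{4s^2}\le\frac{ms^2}{8\gamma\sigma^2}\le\frac{m(\gamma-1)}{144\gamma}\le m\omega_1 .$$

Using these bounds in (8) with $x'=\hat x$ gives

$$\frac\delta2\,g(\|\hat x-x\|)\le\log(1+9\omega)+\omega_1+\frac{2\tau+\Delta+\Xi}m.$$

Finally, $g(r)\ge\log(1+r^2/(4\nu^2))$, and $(1+9\omega)e^{(1+1/\eta)\omega_1}\le1+C_\eta\omega$ for a suitable $C_\eta$. ∎

### A.8 Proof of Theorem 4

If $\kappa\varepsilon>1$, the claim follows from $\mathsf H^2\le2m$. Otherwise put

$$a=L^2s^2/\sigma^2=\sqrt{\varepsilon/\kappa}/6\le1/(6\kappa).$$

Apply Lemma 1 with $W_i'=W_i$. Work on the event $\mathcal G=\{D(x)\le mh+\tau\}$, whose complement has probability at most $vm/\tau^2$. On $\mathcal G$ we have $V(\hat x)\le V(x)+\Delta$.

For any $z$, put $t=L\|z-\hat x\|/\sigma$. The function

$$z\mapsto\|\phi(y-f(z))\|=\big(m+D(z)-m\inf\ell\big)^{1/2}$$

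is $(L/\sigma)$-Lipschitz. At $\hat x$ it is at most $\sqrt{\kappa m+\tau}\le\sqrt{2\kappa m}$. Hence

$$D(z)-D(x)\le\big(mh+\tau-D(x)\big)+2\sqrt{2\kappa m}\,t+t^2,$$

and the right side is nonnegative.

Almost everywhere $|\ell'|\le2\phi/\sigma$, so $\|(\sqrt{p_e})'\|_{L^2}^2\le\kappa/\sigma^2$. It follows that $\mathsf H(z,\hat x)\le\sqrt\kappa\,t$. Using $-\log r\ge1-r$ and the triangle inequality,

$$B(z)\ge\tfrac12\mathsf H(x,z)^2\ge\tfrac14\mathsf H(x,\hat x)^2-\tfrac\kappa2t^2.$$

Since $1+\kappa/2\le1/(4a)$,

$$\frac{t^2}{2a}-\Big(1+\frac\kappa2\Big)t^2-2\sqrt{2\kappa m}\,t\ge-8\kappa ma.$$

Thus (8) gives, on $\mathcal G$,

$$\frac\delta4\mathsf H(x,\hat x)^2\le\Xi+\Delta+8\kappa ma+\tau+|D(x)-mh|.$$

Take expectations, using $M_\delta/s^2\le6m\sqrt{\kappa\varepsilon}$, $8\kappa a=\frac43\sqrt{\kappa\varepsilon}$ and $\mathbb E|D(x)-mh|\le\sqrt{vm}$. On $\mathcal G^c$ use $\mathsf H^2\le2m$. ∎
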